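\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Martingale selection:\\ a sandwich theorem for continuous\\ non-linear evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textit{Abstract:}

We consider a non-linear evaluation $\rho$ which is monotone, consistent, local,
and continuous along increasing and decreasing sequences of terminal conditions.
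We prove that between a $\rho$-supermartingale and a larger $\rho$-submartingale
there is always a $\rho$-martingale. It follows that two pay-off families enclose
a $\rho$-martingale if and only if two inequalities hold for every pair of
stopping times, and that the possible initial values fill the interval between
the values of two optimal stopping problems. Time may be continuous. We assume no
convexity, translation invariance, strict monotonicity, domination or regularity
in time. The result is a particular case of an intermediate value theorem for
evaluations which depend locally and continuously on a control with values in
$[0,1]$: if a supermartingale for one control lies below a submartingale for
another, then a martingale for some intermediate control lies between them. The
proof rests on a non-linear Hahn decomposition, built from Dynkin games on random
Bermudan grids. Neither of the two monotone continuity assumptions can be dropped.

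\section{Introduction}

Grigorova, Quenez and Yuan \cite{GQY} showed that, for Bermudan strategies, the
Snell envelope, the dynamic programming principle and optimal stopping times can
be obtained from a few order and continuity properties of an evaluation
$\rho=(\rho_{\sigma,\tau}[\cdot])$; see \cite{GQYgames,GQYmult} for games and for
multiple stopping. Arguments of this kind produce \emph{supermartingales}.
Hedging, duality and pricing within a bid--ask spread call for \emph{martingales}
which satisfy prescribed constraints. In continuous time, these are usually
obtained from linearity or from an equation.

In the \emph{linear} case, a supermartingale and a larger submartingale are
separated by a martingale. This is the key step in the theorem of Jouini and
Kallal \cite{JK} on markets with transaction costs, and the subject of Choulli and
Stricker \cite{CS}. Martingale selection in discrete time is studied in
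\cite{Rokhlin,BS}. The one-sided problem of dominating a pay-off by a martingale
underlies the duality for optimal stopping of \cite{Rogers,HK,Jam}.

In the \emph{non-linear} case, dual representations in discrete time were obtained
in \cite{KS} for dynamic monetary utilities. In continuous time, the main tool is
a non-linear Doob--Meyer decomposition. It is available for evaluations induced by
Backward SDEs \cite{Peng,BPT}, and for translation invariant evaluations under
domination conditions \cite{CHMP,HMPY,Cohen}. For Lipschitz drivers, reflected
BSDEs yield superhedging strategies for irregular pay-offs \cite{GIOQ}, as well as
optimal dominating martingales \cite{BLO}. To our knowledge, the two-sided problem
in continuous time has not been treated for non-linear evaluations.

We show that no equation and no algebraic structure are needed. There are two main
results.
\begin{itemize}
\item[1.] \textbf{A sandwich theorem} (Theorem \ref{thm_sandwich}). Let $\rho$ be
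monotone, consistent, local and continuous along monotone sequences. Let $\xi$ and
$\zeta$ be $p$-integrable admissible families, indexed by the Bermudan strategies
or by all stopping times. There is a $\rho$-martingale $M$ with
$\xi\le M\le\zeta$ if and only if, for all $\sigma\le\tau$,
\[
\rho_{\sigma,\tau}[\xi(\tau)]\le\zeta(\sigma)
\quad\text{and}\quad
\xi(\sigma)\le\rho_{\sigma,\tau}[\zeta(\tau)].
\]
The two families may touch, and they need no regularity in time.

\item[2.] \textbf{An intermediate value theorem} (Theorem \ref{thm_ivt}). Let such
an evaluation $\rho^c$ depend, locally and continuously, on a predictable control
$c$ with values in $[0,1]$. The control may be a rate of consumption, a risk
aversion or a choice of model, and $\rho^c$ need not be monotone in $c$. If a
$\rho^a$-supermartingale $X$ lies below a $\rho^b$-submartingale $Y$, then there
are a control $c$ between $a$ and $b$ and a $\rho^c$-martingale between $X$ and
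$Y$. For $X=Y$, this is a non-linear Radon--Nikodym theorem. It gives an early
exercise premium formula for optimal stopping problems whose pay-off is a
submartingale under the largest control.
\end{itemize}

The difficulty is a lack of compactness. For each finite set of dates, consider the
terminal values whose martingales satisfy the constraints at these dates. In the
linear case these sets are convex and weakly compact, so they have a common point
as soon as each is non-empty. For a general $\rho$, they are merely closed in
probability. Stochastic calculus cannot replace this argument, since
$\rho$-martingales need not be semimartingales (Subsection \ref{sub_ce}).

We proceed by bisection. On a finite grid of stopping times, a Dynkin game tells us
on which set the lower terminal value can be raised to the midpoint; on the
complement, the upper one can be lowered. We do not show that these sets converge
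when the grid is refined. The main observation is that they can be \emph{united}
along nested grids without loss of feasibility (Lemma \ref{lem_union}). Their upper
limits then give a Hahn decomposition which is valid for all stopping times.

Two classical ideas enter this construction: the link between Dynkin games and
switching between two modes (see \cite{HJ}), and the use of adapted choices,
rather than subsequences, to reach an upper limit, as in the proof of martingale
convergence in \cite{AEI}. The framework of admissible families is that of
\cite{GQY}.

Subsections \ref{sub_frame}--\ref{sub_control} contain the framework and the two
theorems. The Hahn decomposition is established in Subsection \ref{sub_hahn}, and
the theorems are deduced from it in Subsection \ref{sub_proofs}. Subsection
\ref{sub_stop} returns to optimal stopping, and Subsection \ref{sub_disc} shows
that one-sided continuity is not enough. Section \ref{sec_ex} gives examples. Two
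elementary lemmas are proved in the Appendix.

\section{Martingale selection with non-linear evaluations}

\subsection{The framework}\label{sub_frame}

We fix $T\in(0,\infty)$, $p\in[1,\infty]$, and a probability space $(\Omega,\cf,P)$
with a filtration $(\cf_t)_{t\in[0,T]}$ satisfying the usual conditions. Relations
between random variables, and between events, hold almost surely.

Let $\Theta$ be a set of stopping times with values in $[0,T]$, which contains $T$
and has a smallest element $\theta_0$. We assume that $\Theta$ is closed under
\textbf{concatenation}: if $\tau,\tau'\in\Theta$ and $A\in\cf_{\tau\wedge\tau'}$,
then $\tau\one_A+\tau'\one_{A^c}\in\Theta$. In particular, $\Theta$ is closed under
$\wedge$ and $\vee$. The main examples are the set of all stopping times and the
set of Bermudan strategies of \cite{GQY}, with $\theta_0=0$. Since $\theta_0$ may be
random, all our results also apply to $\Theta_S:=\{\tau\in\Theta:\tau\ge S\}$, for
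any $S\in\Theta$. Unless otherwise stated, stopping times belong to $\Theta$.

\begin{definition}
A family $\phi=(\phi(\tau),\tau\in\Theta)$ is \emph{admissible} if
$\phi(\tau)\in L^p(\cf_\tau)$ for all $\tau$, and $\phi(\tau)=\phi(\tau')$ on
$\{\tau=\tau'\}$ for all $\tau,\tau'$. We write $\phi\le\psi$ if
$\phi(\tau)\le\psi(\tau)$ for all $\tau$.
\end{definition}

\begin{definition}
An \emph{evaluation} is a family of maps
$\rho_{\sigma,\tau}:L^p(\cf_\tau)\to L^p(\cf_\sigma)$, indexed by $\sigma\le\tau$,
with the following properties:
\begin{itemize}
\item[(i)] \emph{(knowledge preservation)} $\rho_{\tau,\tau}[\eta]=\eta$.
\item[(ii)] \emph{(monotonicity)}
$\rho_{\sigma,\tau}[\eta]\le\rho_{\sigma,\tau}[\eta']$ if $\eta\le\eta'$.
\item[(iii)] \emph{(consistency)}
$\rho_{\sigma,\nu}[\rho_{\nu,\tau}[\eta]]=\rho_{\sigma,\tau}[\eta]$ if
$\sigma\le\nu\le\tau$.
\item[(iv)] \emph{(locality)}
$\rho_{\sigma,\tau}[\eta]=\rho_{\sigma',\tau'}[\eta']$ on $A$, whenever
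$A\in\cf_\sigma$ and $\sigma=\sigma'$, $\tau=\tau'$, $\eta=\eta'$ on $A$.
\end{itemize}
It is \emph{continuous} if, in addition,
\begin{itemize}
\item[(v)] $\rho_{\sigma,\tau}[\eta_n]\to\rho_{\sigma,\tau}[\eta]$ a.s., whenever
$\eta_n,\eta\in L^p(\cf_\tau)$ and either $\eta_n\uparrow\eta$ or
$\eta_n\downarrow\eta$.
\end{itemize}
\end{definition}

Property (iv) combines the admissibility and the generalized zero-one law of
\cite{GQY}, and also allows the terminal conditions to differ outside $A$. Property
(v) consists of the monotone Fatou property of \cite{GQY} and of its mirror image.
No continuity with respect to $\sigma$ or $\tau$ is required.

We will often use three simple facts. First, if $\eta\le\eta'$ on
$A\in\cf_\sigma$, then $\rho_{\sigma,\tau}[\eta]\le\rho_{\sigma,\tau}[\eta']$ on
$A$; to see this, compare both with $\eta\wedge\eta'$. Second, a continuous
evaluation satisfies $\rho_{\sigma,\tau}[\eta_n]\to\rho_{\sigma,\tau}[\eta]$ a.s.\
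if $\eta_n\to\eta$ a.s.\ and $\sup_n|\eta_n|\in L^p$; to see this, apply (v) to
$\inf_{k\ge n}\eta_k$ and $\sup_{k\ge n}\eta_k$. Third, properties (i)--(v) pass
from $\rho$ to the \emph{mirror evaluation} $\eta\mapsto-\rho_{\sigma,\tau}[-\eta]$.

\begin{definition}
An admissible family $X$ is a \emph{$\rho$-supermartingale} if
$\rho_{\sigma,\tau}[X(\tau)]\le X(\sigma)$ for all $\sigma\le\tau$. With $\ge$
(resp.\ $=$) in place of $\le$, it is a \emph{$\rho$-submartingale} (resp.\ a
\emph{$\rho$-martingale}).
\end{definition}

By (iii) and (iv), the $\rho$-martingales are exactly the families
$(\rho_{\tau,T}[\eta],\tau\in\Theta)$ with $\eta\in L^p(\cf_T)$.

\subsection{The selection problem}

Let $\xi$ and $\zeta$ be admissible families, for instance a bid price and an ask
price. A \emph{selection} is a $\rho$-martingale $M$ such that $\xi\le M\le\zeta$.
We associate two optimal stopping problems with these data:
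\begin{equation}\label{eq_values}
V(S):=\esssup_{\tau\in\Theta_S}\rho_{S,\tau}[\xi(\tau)],
\qquad
W(S):=\essinf_{\tau\in\Theta_S}\rho_{S,\tau}[\zeta(\tau)].
\end{equation}

\begin{theorem}[Sandwich theorem]\label{thm_sandwich}
Let $\rho$ be a continuous evaluation, and let $\xi,\zeta$ be admissible families.
The following statements are equivalent:
\begin{itemize}
\item[(a)] There exists a selection.
\item[(b)] For all $\sigma\le\tau$, we have
$\rho_{\sigma,\tau}[\xi(\tau)]\le\zeta(\sigma)$ and
$\xi(\sigma)\le\rho_{\sigma,\tau}[\zeta(\tau)]$.
\item[(c)] $V\le W$.
\end{itemize}
In this case, the initial values $M(\theta_0)$ of the selections are exactly the
$\cf_{\theta_0}$-measurable random variables $x$ such that
$V(\theta_0)\le x\le W(\theta_0)$.

In particular, if $X$ is a $\rho$-supermartingale, $Y$ is a $\rho$-submartingale and
$X\le Y$, then there is a $\rho$-martingale $M$ with $X\le M\le Y$.
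\end{theorem}

\begin{remark}
Condition (b) involves two stopping times at once. Hence a selection exists on the
whole of $\Theta$ as soon as the problem can be solved separately on each grid of
four dates $\theta_0\le\sigma\le\tau\le T$. Such a statement, for a non-convex
problem with infinitely many constraints, is in the spirit of the theorems of Helly
and Hahn--Banach.
\end{remark}

The only fact on optimal stopping which we need is the following version of
\cite[Theorem 2.1]{GQY}. Its proof is recalled in the Appendix.

\begin{lemma}\label{lem_snell}
Let $\rho$ be a continuous evaluation. Let $\xi,\psi$ be admissible families such
that $\rho_{\sigma,\tau}[\xi(\tau)]\le\psi(\sigma)$ for all $\sigma\le\tau$. Then the
value family $V$ of \eqref{eq_values} is a $\rho$-supermartingale,
$\xi\le V\le\psi$, and $V(T)=\xi(T)$.
\end{lemma}

\subsection{Controlled evaluations and the intermediate value theorem}
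\label{sub_control}

Let $\mathcal P$ be the predictable $\sigma$-algebra on $\Omega\times(0,T]$, and let
$\mu$ be a finite measure on $\mathcal P$. A \emph{control} is a predictable process
with values in $[0,1]$. For $\sigma\le\tau$ and $A\in\cf_\sigma$, we set
\[
(\sigma,\tau]_A:=\{(\omega,t):\ \omega\in A,\ \sigma(\omega)<t\le\tau(\omega)\}
\in\mathcal P .
\]

\begin{definition}
A \emph{controlled evaluation} assigns an evaluation $\rho^c$ to each control $c$,
in such a way that:
\begin{itemize}
\item[(vi)] \emph{(locality in the control)}
$\rho^c_{\sigma,\tau}[\eta]=\rho^{c'}_{\sigma,\tau}[\eta]$ on $A$, whenever
$A\in\cf_\sigma$ and $c=c'$ $\mu$-a.e.\ on $(\sigma,\tau]_A$.
\item[(vii)] \emph{(joint continuity)}
$\rho^{c_n}_{\sigma,\tau}[\eta_n]\to\rho^c_{\sigma,\tau}[\eta]$ in probability,
whenever $c_n\to c$ $\mu$-a.e., $\eta_n\to\eta$ a.s., and $\sup_n|\eta_n|\in L^p$.
\end{itemize}
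\end{definition}

By (ii) and (vii), each $\rho^c$ is continuous. Conversely, a continuous evaluation
$\rho$ defines a controlled evaluation, with $\mu=0$ and $\rho^c=\rho$ for all $c$.

\begin{theorem}[Intermediate value theorem]\label{thm_ivt}
Let $(\rho^c)$ be a controlled evaluation, and let $a,b$ be controls. Let $X$ be a
$\rho^a$-supermartingale and $Y$ a $\rho^b$-submartingale, with $X\le Y$. Let $x$ be
$\cf_{\theta_0}$-measurable, with $X(\theta_0)\le x\le Y(\theta_0)$. Then there exist
a control $c$ and a $\rho^c$-martingale $M$ such that
\[
a\wedge b\le c\le a\vee b,\qquad X\le M\le Y,\qquad M(\theta_0)=x .
\]
\end{theorem}

Taking $X=Y$, we obtain the following result.

\begin{corollary}[Non-linear Radon--Nikodym theorem]\label{cor_rn}
Let $(\rho^c)$ be a controlled evaluation. An admissible family is a martingale for
some control if and only if it is a supermartingale for some control and a
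submartingale for some control.
\end{corollary}

When $\rho^c$ has a generator, one would find the control by solving an equation for
the drift at each $(\omega,t)$, as in Filippov's lemma \cite{Fil}. Here no generator
is assumed to exist.

\subsection{A non-linear Hahn decomposition}\label{sub_hahn}

Throughout this subsection, $(\rho^c)$ is a controlled evaluation. We call
$(a,X;b,Y)$ a \textbf{bracket} if $a,b$ are controls, $X$ is a
$\rho^a$-supermartingale, $Y$ is a $\rho^b$-submartingale, and $X\le Y$. We fix a
bracket and introduce the midpoints
\[
h:=\tfrac12(a+b),\qquad m:=\tfrac12\big(X(T)+Y(T)\big).
\]

In order to treat the control and the terminal value together, we add a point
$\dagger$ to the time axis and set $\bar\Omega:=\Omega\times((0,T]\cup\{\dagger\})$.
We equip $\bar\Omega$ with the $\sigma$-algebra $\bar{\mathcal P}$ and the finite
measure $\bar\mu$ which are given by $(\mathcal P,\mu)$ on $\Omega\times(0,T]$ and by
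$(\cf_T,P)$ on $\Omega\times\{\dagger\}$.

For $E\in\bar{\mathcal P}$, let $E_\dagger:=\{\omega:(\omega,\dagger)\in E\}$. A
superscript $E$ means that we move to the midpoint on $E$. Thus $a^E$ (resp.\ $b^E$)
is the control equal to $h$ on $E$ and to $a$ (resp.\ $b$) outside $E$, and
\begin{align*}
X^E(\tau)&:=X(\tau)+\big(m-X(T)\big)\one_{E_\dagger\cap\{\tau=T\}},\\
Y^E(\tau)&:=Y(\tau)-\big(Y(T)-m\big)\one_{E_\dagger\cap\{\tau=T\}}.
\end{align*}
These families are admissible, with $X^E\ge X$ and $Y^E\le Y$. For $\sigma\le\tau$,
we define
\begin{align*}
\mathcal L(\sigma,\tau)&:=\big\{E\in\bar{\mathcal P}:\
\rho^{a^E}_{\sigma,\tau}[X^E(\tau)]\le Y(\sigma)\big\},\\
\mathcal U(\sigma,\tau)&:=\big\{F\in\bar{\mathcal P}:\
\rho^{b^F}_{\sigma,\tau}[Y^F(\tau)]\ge X(\sigma)\big\}.
\end{align*}
Both classes are \textbf{closed} for the pseudo-metric
$d(E,E'):=\bar\mu(E\triangle E')$. Indeed, if $d(E_j,E)\to0$, then
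$\one_{E_j}\to\one_E$ $\bar\mu$-a.e.\ along a subsequence, and (vii) applies.

\begin{proposition}[Hahn decomposition]\label{prop_hahn}
There exist $E,F\in\bar{\mathcal P}$ with $E\cup F=\bar\Omega$, such that
$E\in\mathcal L(\sigma,\tau)$ and $F\in\mathcal U(\sigma,\tau)$ for all
$\sigma\le\tau$.
\end{proposition}

We first work with finitely many stopping times.

\subsubsection{A Dynkin game on a Bermudan grid}

A \emph{grid} is a finite sequence $\pi=(\theta_0,\theta_1,\dots,\theta_n)$ in
$\Theta$, with $n\ge1$ and $\theta_0\le\theta_1\le\dots\le\theta_n=T$. A grid $\pi'$
\emph{refines} $\pi$ if $\pi$ is obtained from $\pi'$ by deleting terms other than
the first and the last. We say that $\pi$ \emph{carries} $\tau$ if
$\bigcup_i\{\tau=\theta_i\}=\Omega$, that is, if $\tau$ is a Bermudan strategy for
$\pi$. This property is preserved by refinement. Moreover, any grid has a refinement
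which carries a given $\tau$: it suffices to insert
$(\tau\vee\theta_i)\wedge\theta_{i+1}$ between $\theta_i$ and $\theta_{i+1}$, for
each $i<n$. Given a grid, we write $X_i:=X(\theta_i)$ and $Y_i:=Y(\theta_i)$.

\begin{definition}
A set $E\in\bar{\mathcal P}$ is \emph{lower $\pi$-feasible} if there are
$\cf_{\theta_i}$-measurable random variables $Z_i$ with $X_i\le Z_i\le Y_i$, for
$0\le i\le n$, such that
\[
Z_n=X^E(T)\qquad\text{and}\qquad
\rho^{a^E}_{\theta_i,\theta_{i+1}}[Z_{i+1}]\le Z_i\quad\text{for all } i<n .
\]
A set $F$ is \emph{upper $\pi$-feasible} if there are such $Z_i$ with $Z_n=Y^F(T)$
and $\rho^{b^F}_{\theta_i,\theta_{i+1}}[Z_{i+1}]\ge Z_i$ for all $i<n$.
\end{definition}

\begin{lemma}\label{lem_basic}
\begin{itemize}
\item[1.] The empty set is lower $\pi$-feasible for every grid $\pi$.
\item[2.] If $\pi'$ refines $\pi$, every lower $\pi'$-feasible set is lower
$\pi$-feasible.
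\item[3.] If $\sigma\le\tau$ are carried by $\pi$, every lower $\pi$-feasible set
belongs to $\mathcal L(\sigma,\tau)$.
\end{itemize}
The same holds for upper feasible sets, with $\mathcal U$ in place of $\mathcal L$.
\end{lemma}

\begin{proof}
For Statement 1, take $Z_i=X_i$. For Statement 2, keep the $Z_i$ which correspond to
the terms of $\pi$, and use (ii) and (iii). For Statement 3, note that
$X^E(\theta_i)=X_i\le Z_i$ on $\{\theta_i<T\}$. We can therefore apply optional
sampling (Lemma \ref{lem_os}) to $\rho^{a^E}$ and $\phi=X^E$. It gives
$\rho^{a^E}_{\sigma,\tau}[X^E(\tau)]\le Z_i\le Y(\sigma)$ on each of the events
$\{\sigma=\theta_i\}$, and these events cover $\Omega$. The statements on upper
feasible sets follow by passing to the mirror evaluations and to the bracket
$(b,-Y;a,-X)$.
\end{proof}

The next lemma is the central step. It provides a set which can be added to
\emph{every} lower feasible set, and whose complement can be added to \emph{every}
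upper feasible set.

\begin{lemma}\label{lem_union}
For each grid $\pi$, there exists $H_\pi\in\bar{\mathcal P}$ such that:
\begin{itemize}
\item[1.] if $E$ is lower $\pi$-feasible, then so is $E\cup H_\pi$;
\item[2.] if $F$ is upper $\pi$-feasible, then so is
$F\cup(\bar\Omega\setminus H_\pi)$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: construction of $H_\pi$.} We use the recursion for the Dynkin game
(cf.\ \cite{Neveu}) with obstacles $X,Y$, control $h$ and terminal value $m$. Set
$G_n:=m$ and, for $i=n-1,\dots,0$,
\[
C_i:=\rho^h_{\theta_i,\theta_{i+1}}[G_{i+1}],\qquad G_i:=X_i\vee(C_i\wedge Y_i).
\]
Then $X_i\le G_i\le Y_i$ for all $i$. Next, we record which obstacle has acted most
recently. Set $B_{-1}:=\emptyset$,
\[
B_i:=\{C_i<X_i\}\cup\big(B_{i-1}\cap\{C_i\le Y_i\}\big)
\quad\text{for }0\le i<n,\qquad B_n:=B_{n-1}.
\]
We have $B_i\in\cf_{\theta_i}$. For $i<n$, we have $C_i\le Y_i$ on $B_i$ and
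$C_i\ge X_i$ on $B_i^c$. Hence,
\begin{equation}\label{eq_drift}
C_i\le G_i\ \text{ on }B_i,\qquad C_i\ge G_i\ \text{ on }B_i^c .
\end{equation}
Moreover, for $i<n$,
\begin{equation}\label{eq_switch}
G_{i+1}=X_{i+1}\ \text{ on }B_{i+1}\setminus B_i,\qquad
G_{i+1}=Y_{i+1}\ \text{ on }B_i\setminus B_{i+1}.
\end{equation}
Indeed, both events are empty if $i=n-1$. Otherwise, they are contained in
$\{C_{i+1}<X_{i+1}\}$ and in $\{C_{i+1}>Y_{i+1}\}$, respectively. We define
\[
H_\pi:=\bigcup_{i<n}(\theta_i,\theta_{i+1}]_{B_i}\ \cup\ (B_n\times\{\dagger\}).
\]

\textbf{Step 2: proof of Statement 1.} Let $(Z_i)$ be associated with the lower
$\pi$-feasible set $E$. Put $E':=E\cup H_\pi$ and
\[
Z_i':=G_i\one_{B_i}+Z_i\one_{B_i^c},\qquad 0\le i\le n .
\]
Then $X_i\le Z'_i\le Y_i$ and $Z'_n=X^{E'}(T)$. Fix $i<n$.

On $B_i$, we have $Z'_{i+1}\le G_{i+1}$. Indeed, there is equality on
$B_i\cap B_{i+1}$, while $Z'_{i+1}=Z_{i+1}\le Y_{i+1}=G_{i+1}$ on
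$B_i\setminus B_{i+1}$, by \eqref{eq_switch}. Also, $a^{E'}=h$ on
$(\theta_i,\theta_{i+1}]_{B_i}$. By (ii), (iv), (vi) and \eqref{eq_drift},
\[
\rho^{a^{E'}}_{\theta_i,\theta_{i+1}}[Z'_{i+1}]
\le\rho^{h}_{\theta_i,\theta_{i+1}}[G_{i+1}]=C_i\le G_i=Z'_i
\quad\text{on }B_i .
\]

On $B_i^c$, we have $Z'_{i+1}\le Z_{i+1}$. Indeed, there is equality on
$B_i^c\cap B_{i+1}^c$, while $Z'_{i+1}=G_{i+1}=X_{i+1}\le Z_{i+1}$ on
$B_{i+1}\setminus B_i$. The set $(\theta_i,\theta_{i+1}]_{B_i^c}$ does not meet
$H_\pi$, so $a^{E'}=a^E$ on it. Hence,
\[
\rho^{a^{E'}}_{\theta_i,\theta_{i+1}}[Z'_{i+1}]
\le\rho^{a^E}_{\theta_i,\theta_{i+1}}[Z_{i+1}]\le Z_i=Z'_i
\quad\text{on }B_i^c .
\]
Thus $E'$ is lower $\pi$-feasible.

\textbf{Step 3: proof of Statement 2.} Let now $(Z_i)$ be associated with $F$. Put
$F':=F\cup(\bar\Omega\setminus H_\pi)$ and $Z'_i:=Z_i\one_{B_i}+G_i\one_{B_i^c}$.
Then $X_i\le Z_i'\le Y_i$ and $Z'_n=Y^{F'}(T)$. By \eqref{eq_switch}, we have
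$Z'_{i+1}\ge G_{i+1}$ on $B_i^c$ and $Z'_{i+1}\ge Z_{i+1}$ on $B_i$. The control
$b^{F'}$ equals $h$ on $(\theta_i,\theta_{i+1}]_{B_i^c}$ and $b^F$ on
$(\theta_i,\theta_{i+1}]_{B_i}$. Therefore,
$\rho^{b^{F'}}_{\theta_i,\theta_{i+1}}[Z'_{i+1}]$ is at least $C_i\ge G_i$ on
$B_i^c$, and at least $Z_i$ on $B_i$. In both cases it is at least $Z_i'$.
\end{proof}

\subsubsection{From Bermudan grids to all stopping times}

\begin{lemma}\label{lem_limsup}
Let $(\pi_k)_{k\ge1}$ be a sequence of grids, each refining the previous one. Set
$H_k:=H_{\pi_k}$ and
\begin{equation}\label{eq_EF}
E:=\limsup_{k\to\infty}H_k,\qquad
F:=\limsup_{k\to\infty}\,(\bar\Omega\setminus H_k).
\end{equation}
Then $E\cup F=\bar\Omega$. If $\sigma\le\tau$ are carried by one of the grids, then
$E\in\mathcal L(\sigma,\tau)$ and $F\in\mathcal U(\sigma,\tau)$.
\end{lemma}

\begin{proof}
The first assertion is clear. Fix $l$. We show by backward induction on $k\le l$ that
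$H_k\cup\dots\cup H_l$ is lower $\pi_k$-feasible. For $k=l$, apply Lemma
\ref{lem_union} to the empty set. If $H_{k+1}\cup\dots\cup H_l$ is lower
$\pi_{k+1}$-feasible, then it is lower $\pi_k$-feasible by Lemma \ref{lem_basic}, and
Lemma \ref{lem_union} allows us to add $H_k$.

Suppose that $\pi_{k_0}$ carries $\sigma$ and $\tau$. By Lemma \ref{lem_basic},
Statement 3, we have $H_k\cup\dots\cup H_l\in\mathcal L(\sigma,\tau)$ for
$k_0\le k\le l$. The class $\mathcal L(\sigma,\tau)$ is closed and $\bar\mu$ is
finite. Letting $l\to\infty$ and then $k\to\infty$, we get
$E\in\mathcal L(\sigma,\tau)$. The argument for $F$ is the same.
\end{proof}

In general, no sequence of grids carries all the elements of $\Theta$. We get around
this by choosing each grid in view of the sets produced by the previous ones.

\begin{proof}[Proof of Proposition \ref{prop_hahn}]
Write $\mathcal B(A,r):=\{A'\in\bar{\mathcal P}:d(A,A')<r\}$. We start with
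$\pi_1:=(\theta_0,T)$. Suppose that $\pi_1,\dots,\pi_k$ have been defined, and let
$\mathcal A_k$ be the finite algebra generated by $H_1,\dots,H_k$. For each
$A\in\mathcal A_k$ and each $j\in\{1,\dots,k\}$, we do the following. If there is a
pair $\sigma\le\tau$ such that
$\mathcal B(A,1/j)\cap\mathcal L(\sigma,\tau)=\emptyset$, we choose one such pair. We
do likewise with $\mathcal U$ in place of $\mathcal L$. Finitely many stopping times
have been chosen, and we take for $\pi_{k+1}$ a refinement of $\pi_k$ which carries
all of them.

Define $E$ and $F$ by \eqref{eq_EF}. Suppose that $E\notin\mathcal L(\sigma,\tau)$
for some $\sigma\le\tau$. As this class is closed, there is $j$ such that
$\mathcal B(E,2/j)\cap\mathcal L(\sigma,\tau)=\emptyset$. The set $E$ belongs to the
$\sigma$-algebra generated by the algebra $\bigcup_k\mathcal A_k$. Hence there are
$k\ge j$ and $A\in\mathcal A_k$ with $d(A,E)<1/j$, so that
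\[
E\in\mathcal B(A,1/j)\subset\mathcal B(E,2/j).
\]
Consequently, at stage $k$ we chose a pair $\sigma'\le\tau'$ such that
$\mathcal B(A,1/j)\cap\mathcal L(\sigma',\tau')=\emptyset$. In particular,
$E\notin\mathcal L(\sigma',\tau')$. But $\pi_{k+1}$ carries $\sigma'$ and $\tau'$,
which contradicts Lemma \ref{lem_limsup}. Thus $E$ belongs to all the classes
$\mathcal L(\sigma,\tau)$. The same reasoning applies to $F$ and $\mathcal U$.
\end{proof}

\subsection{The proofs of the two theorems}\label{sub_proofs}

\begin{proof}[Proof of Theorem \ref{thm_ivt}]
\textbf{Step 1: the initial value.} Replace both $X(\tau)$ and $Y(\tau)$ by $x$ on
the event $\{\tau=\theta_0\}$, which belongs to $\cf_{\theta_0}$. We obtain admissible
families $\hat X,\hat Y$ with $X\le\hat X\le\hat Y\le Y$. Let $\sigma\le\tau$. On
$\{\tau=\theta_0\}$, we have $\rho^a_{\sigma,\tau}[\hat X(\tau)]=x=\hat X(\sigma)$.
On the complement,
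\[
\rho^a_{\sigma,\tau}[\hat X(\tau)]=\rho^a_{\sigma,\tau}[X(\tau)]
\le X(\sigma)\le\hat X(\sigma).
\]
So $\hat X$ is a $\rho^a$-supermartingale, and similarly $\hat Y$ is a
$\rho^b$-submartingale. Any family between $\hat X$ and $\hat Y$ starts at $x$. It is
therefore enough to prove the theorem without the condition $M(\theta_0)=x$.

\textbf{Step 2: shrinking a bracket.} Given a bracket $(a,X;b,Y)$, let $w$ be the
function on $\bar\Omega$ which is equal to $|b-a|$ on $\Omega\times(0,T]$ and to
$Y(T)-X(T)$ on $\Omega\times\{\dagger\}$. We call $\Delta:=\int w\,d\bar\mu<\infty$
the \emph{width} of the bracket. Let $E,F$ be given by Proposition \ref{prop_hahn}.
Since $E\cup F=\bar\Omega$, at least one of $\int_Ew\,d\bar\mu$ and
$\int_Fw\,d\bar\mu$ is greater than or equal to $\Delta/2$.

In the first case, set
\[
X'(S):=\esssup_{\tau\in\Theta_S}\rho^{a^E}_{S,\tau}[X^E(\tau)],\qquad S\in\Theta.
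\]
As $E$ belongs to every $\mathcal L(\sigma,\tau)$, Lemma \ref{lem_snell} applies with
$\psi=Y$. It shows that $X'$ is a $\rho^{a^E}$-supermartingale, with
$X\le X^E\le X'\le Y$ and $X'(T)=X^E(T)$. Hence $(a^E,X';b,Y)$ is a bracket. Its width
is $\Delta-\frac12\int_Ew\,d\bar\mu\le\frac34\Delta$.

In the second case, the mirror argument gives a bracket $(a,X;b^F,Y')$, with
$Y'\le Y$ and with width at most $\frac34\Delta$.

\textbf{Step 3: passage to the limit.} By iterating Step 2, we obtain brackets
$(a_k,X^k;b_k,Y^k)$ whose widths tend to $0$, and such that
\[
X\le X^k\le X^{k+1}\le Y^{k+1}\le Y^k\le Y .
\]
At each $(\omega,t)$, the intervals $[a_k\wedge b_k,a_k\vee b_k]$ are nested and
contained in $[a\wedge b,a\vee b]$. Let $c:=\lim_k(a_k\wedge b_k)$ and
$\eta:=\lim_kX^k(T)$. The sequences $|b_k-a_k|$ and $Y^k(T)-X^k(T)$ are
non-increasing, and their integrals tend to $0$. Hence $a_k\to c$ and $b_k\to c$
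$\mu$-a.e., and $Y^k(T)\to\eta$ a.s. All these terminal values lie between $X(T)$ and
$Y(T)$.

Define the $\rho^c$-martingale $M(S):=\rho^c_{S,T}[\eta]$. For each $S$ and each $k$,
\[
\rho^{a_k}_{S,T}[X^k(T)]\le X^k(S)\le Y(S),\qquad
\rho^{b_k}_{S,T}[Y^k(T)]\ge Y^k(S)\ge X(S).
\]
By (vii), both left-hand sides converge to $M(S)$ in probability. We conclude that
$X(S)\le M(S)\le Y(S)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_sandwich}]
If $M$ is a selection, then, for $\sigma\le\tau$,
\[
\rho_{\sigma,\tau}[\xi(\tau)]\le M(\sigma)\le\rho_{\sigma,\tau}[\zeta(\tau)].
\]
This shows that (a) implies (b), and also that $V\le M\le W$.

Assume (b). Let $\sigma,\tau\in\Theta_S$ be arbitrary, and set $\nu:=\sigma\wedge\tau$.
We claim that
\begin{equation}\label{eq_cross}
\rho_{\nu,\tau}[\xi(\tau)]\le\rho_{\nu,\sigma}[\zeta(\sigma)].
\end{equation}
On $\{\tau\le\sigma\}\in\cf_\nu$, the left-hand side equals $\xi(\nu)$, and the second
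inequality in (b) applies. On the complement, the right-hand side equals $\zeta(\nu)$,
and the first inequality in (b) applies. Applying $\rho_{S,\nu}$ to \eqref{eq_cross},
we get $\rho_{S,\tau}[\xi(\tau)]\le\rho_{S,\sigma}[\zeta(\sigma)]$. This gives (c).

Assume (c). Then $\xi\le V\le W\le\zeta$. By Lemma \ref{lem_snell} and its mirror
image, $V$ is a $\rho$-supermartingale and $W$ is a $\rho$-submartingale. We apply
Theorem \ref{thm_ivt} with $\mu=0$. It provides a $\rho$-martingale between $V$ and
$W$, with any prescribed initial value between $V(\theta_0)$ and $W(\theta_0)$. This
proves (a) and the description of the initial values.

Finally, a supermartingale $X$ and a submartingale $Y\ge X$ satisfy (b).
\end{proof}

\begin{remark}
Let $(\rho^c)$ be a controlled evaluation such that $\rho^0\le\rho^c\le\rho^1$ for
all $c$, as is natural when $c$ is a rate of consumption. Then a martingale for some
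control lies between $\xi$ and $\zeta$ if and only if
\[
\rho^0_{\sigma,\tau}[\xi(\tau)]\le\zeta(\sigma)\quad\text{and}\quad
\xi(\sigma)\le\rho^1_{\sigma,\tau}[\zeta(\tau)]\qquad\text{for all }\sigma\le\tau.
\]
The proof is the same, with $V$ defined through $\rho^0$ and $W$ through $\rho^1$.
\end{remark}

\subsection{Two consequences for optimal stopping}\label{sub_stop}

Domination of the pay-off by a martingale is used in \cite[Remark 2.6]{GQY} as an
integrability condition. Under this condition, a cheapest dominating martingale
exists. For Lipschitz drivers and left-limited, right-upper-semicontinuous pay-offs,
this is shown in \cite{BLO} by means of a reflected BSDE.

\begin{corollary}
Let $\rho$ be a continuous evaluation, and let $\xi$ be an admissible family which is
dominated by a $\rho$-martingale $N$. Then, for each $S\in\Theta$,
\[
V(S)=\min\big\{\rho_{S,T}[\eta]:\ \eta\in L^p(\cf_T),\
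\rho_{\tau,T}[\eta]\ge\xi(\tau)\text{ for all }\tau\in\Theta_S\big\},
\]
and the minimum is attained by some $\eta\le N(T)$.
\end{corollary}

\begin{proof}
By (ii) and (iii), every element of the set is at least $V(S)$. On $\Theta_S$, the
family $N$ is a selection for the pair $(\xi,N)$. By Theorem \ref{thm_sandwich}, there
is also a selection $M$ with $M(S)=V(S)$. Take $\eta=M(T)$.
\end{proof}

The second consequence expresses the American value as the value of the European claim
$\xi(T)$, supplemented by a controlled flow. It is an abstract counterpart of the bound
on the reflecting process in \cite[Proposition 4.2]{EKPPQ}. As in \cite{GQY}, we say
that $V$ is a $\rho$-martingale on $[\sigma,\tau]$ if
$\rho_{\nu,\nu'}[V(\nu')]=V(\nu)$ whenever $\sigma\le\nu\le\nu'\le\tau$.

\begin{corollary}[Early exercise premium]\label{cor_eep}
Let $(\rho^c)$ be a controlled evaluation with $\rho^0\le\rho^1$, and let $\xi$ be a
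$\rho^1$-submartingale. Let $V$ be the value family of $\xi$ under $\rho^0$. Then
there is a control $c$ such that
\begin{equation}\label{eq_eep}
V(S)=\rho^c_{S,T}[\xi(T)]\qquad\text{for all }S\in\Theta,
\end{equation}
and such that $c=0$ $\mu$-a.e.\ on $(\sigma,\tau]_\Omega$ whenever $V$ is a
$\rho^0$-martingale on $[\sigma,\tau]$.
\end{corollary}

\begin{proof}
For $\sigma\le\nu$, we have
$\rho^0_{\sigma,\nu}[\xi(\nu)]\le\rho^1_{\sigma,\nu}[\xi(\nu)]
\le\rho^1_{\sigma,T}[\xi(T)]$. By Lemma \ref{lem_snell}, $V$ is a
$\rho^0$-supermartingale and $V(T)=\xi(T)$.

Let $\sigma\le\tau$ and $\nu\in\Theta_\sigma$, and set $\kappa:=\nu\wedge\tau$. Then
\[
\rho^0_{\kappa,\nu}[\xi(\nu)]\le\rho^1_{\kappa,\tau}[V(\tau)].
\]
Indeed, on $\{\nu\le\tau\}$ the left-hand side is $\xi(\kappa)$, which is at most
$\rho^1_{\kappa,\tau}[\xi(\tau)]$; on the complement, the right-hand side is
$V(\kappa)$. Since $\rho^0_{\sigma,\kappa}\le\rho^1_{\sigma,\kappa}$, we obtain
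$\rho^0_{\sigma,\nu}[\xi(\nu)]\le\rho^1_{\sigma,\tau}[V(\tau)]$. As $\nu$ is arbitrary,
$V$ is a $\rho^1$-submartingale. Corollary \ref{cor_rn} now gives a control $c$
satisfying \eqref{eq_eep}.

Suppose that $V$ is a $\rho^0$-martingale on $[\sigma,\tau]$. Let $c'$ be equal to $0$
on $(\sigma,\tau]_\Omega$ and to $c$ elsewhere. By (iii) and (vi),
\[
\rho^{c'}_{S,T}=\rho^c_{S,S\vee\sigma}\circ\rho^0_{S\vee\sigma,S\vee\tau}
\circ\rho^c_{S\vee\tau,T}.
\]
The middle operator maps $V(S\vee\tau)$ to $V(S\vee\sigma)$, as one sees by using (iv)
on $\{S<\tau\}$ and on its complement. Hence $c'$ also satisfies \eqref{eq_eep}. Since
$\mu$ is finite, there are countably many intervals of this kind whose union contains
each of the others up to a $\mu$-null set. We set the control to $0$ on them one after
another, and pass to the limit by (vii).
\end{proof}

Corollaries \ref{cor_rn} and \ref{cor_eep} concern families whose decrease can be
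compensated by one of the available controls. They do not give a Doob--Meyer
decomposition of an arbitrary supermartingale.

\subsection{The continuity assumption: Discussion}\label{sub_disc}

The theory of the Snell envelope only needs continuity along increasing sequences. For
the sandwich theorem, this is not sufficient.

\begin{proposition}
There is a sublinear, translation invariant evaluation on $L^\infty$, continuous along
increasing sequences, for which (b) does not imply (a) in Theorem \ref{thm_sandwich}.
There is also a superlinear, translation invariant one, continuous along decreasing
sequences, for which this implication fails.
\end{proposition}

\begin{proof}
Let $T=1$, let $\Omega=(0,1)$ with Lebesgue measure, and let $\vartheta(\omega):=\omega$.
Let $\cf_t$ be generated by the Borel subsets of $(0,t]\cap\Omega$ and the null sets.
Then $\cf_0$ is trivial, and $\{\vartheta>t\}$ is an atom of $\cf_t$ for $t<1$. Let
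$\Theta$ be the set of all stopping times. Let $\rho_{\sigma,\tau}[\eta]$ be the
smallest $\cf_\sigma$-measurable majorant of $\eta$, that is, the conditional essential
supremum \cite{BCJ}. This evaluation is sublinear and translation invariant. It is
continuous along increasing sequences, because $\sup_n\rho_{\sigma,\tau}[\eta_n]$ is an
$\cf_\sigma$-measurable majorant of $\sup_n\eta_n$. We set
\[
\xi(\tau):=\one_{\{\tau=0\}},\qquad \zeta(\tau):=1-\one_{\{0<\tau<\vartheta\}}.
\]

The first inequality in (b) holds, since
$\rho_{\sigma,\tau}[\xi(\tau)]=\one_{\{\tau=0\}}\le\zeta(\sigma)$. The second one is
trivial if $\sigma>0$. For $\sigma=0$, it says that no stopping time satisfies
$0<\tau<\vartheta$ a.s. Suppose that $\tau$ does, and choose $t\in(0,1)$ with
$P(\tau>t)>0$. For $s\le t$, the event $\{\tau>s\}\in\cf_s$ is a non-null subset of the
atom $\{\vartheta>s\}$, so the two events are equal. Hence
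$\tau\wedge t=\vartheta\wedge t$, which contradicts $\tau<\vartheta$ on
$\{\vartheta<t\}$. Thus (b) holds.

A selection $M$ would satisfy $M(T)\le M(1/n)\le0$ on $\{\vartheta>1/n\}$, for every
$n$. Hence $M(T)\le0$, and so $M(0)\le0<\xi(0)$, a contradiction. For the second
assertion, take the mirror evaluation and the pair $(-\zeta,-\xi)$.
\end{proof}

\section{Examples}\label{sec_ex}

In this section, $\Theta$ is the set of all stopping times with values in $[0,T]$.

\subsection{Evaluations induced by BSDEs}

Let $p=2$, and let the filtration be generated by a Brownian motion $\beta$. Let
$g(t,y,z)$ be a Lipschitz driver with $g(\cdot,0,0)$ square-integrable. By the
uniqueness, comparison and stability theorems for BSDEs \cite{EPQ}, the $g$-evaluation
is a continuous evaluation. Its martingales are the square-integrable self-financing
wealth processes
\[
M_t=x-\int_0^tg(s,M_s,z_s)\,ds+\int_0^tz_s\,d\beta_s .
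\]
Let $\xi,\zeta$ be optional processes which are square-integrable at each stopping time.
By Theorem \ref{thm_sandwich} and the optional section theorem, such a wealth process
can be kept in $[\xi_t,\zeta_t]$ at all times if and only if (b) holds and
$V(0)\le x\le W(0)$.

Suppose now that $g=g(t,y,z,\alpha)$ depends continuously on $\alpha\in[0,1]$, with a
Lipschitz constant independent of $\alpha$, and that $\sup_\alpha|g(\cdot,0,0,\alpha)|$
is square-integrable. Let $\rho^c$ be induced by the driver $g(t,y,z,c_t)$, and let
$\mu=P\otimes dt$. Property (vi) follows from uniqueness, and (vii) from the a priori
estimates and dominated convergence. Hence Theorem \ref{thm_ivt} applies, whether or
not $g$ is monotone in $\alpha$.

\subsection{Translation invariant evaluations}

Let $p=\infty$, and let $\rho$ be a continuous evaluation such that
$\rho_{\sigma,\tau}[\eta+\chi]=\rho_{\sigma,\tau}[\eta]+\chi$ for
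$\chi\in L^\infty(\cf_\sigma)$. This covers the $F$-expectations of Bayraktar and Yao
\cite{BY} on $L^\infty$; see \cite[Subsection 3.2]{GQY}. Let $K$ be a bounded, adapted,
right-continuous, non-decreasing process with $K_0=0$. We set
\[
\mu(E):=\mathbb E\Big[\int_{(0,T]}\one_E\,dK\Big],\qquad
\rho^c_{\sigma,\tau}[\eta]:=
\rho_{\sigma,\tau}\Big[\eta+\int_{(\sigma,\tau]}c_t\,dK_t\Big].
\]
This is a controlled evaluation: consistency follows from translation invariance, (vi)
from (iv), and (vii) from dominated convergence. Theorem \ref{thm_ivt}, with $a=0$,
$b=1$ and $X=Y$, reads as follows:
\begin{quote}
If $X$ is a $\rho$-supermartingale and $X+K$ is a $\rho$-submartingale, then
$X+\int_0^\cdot c\,dK$ is a $\rho$-martingale for some predictable $c$ with values in
$[0,1]$.
\end{quote}
The filtration is arbitrary, and $\rho$ is assumed neither dominated nor strictly
monotone. For a trivial filtration, $\rho$ equal to the identity and $X=-A$, this is
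the classical Radon--Nikodym theorem for measures $0\le dA\le dK$.

\subsection{Certainty equivalents with a changing utility}\label{sub_ce}

Let $p=\infty$. For an increasing homeomorphism $u$ of $\R$, write
$\mathcal C^u_\sigma[\eta]:=u^{-1}(\mathbb E[u(\eta)\,|\,\cf_\sigma])$. Consider an
agent who uses $u_1$ before a date $t_1\in(0,T)$ and $u_2$ afterwards:
\[
\rho_{\sigma,\tau}[\eta]:=
\mathcal C^{u_1}_\sigma\big[\mathcal C^{u_2}_{\sigma\vee t_1}[\eta]\big].
\]
This is a continuous evaluation. Consistency follows from the tower property, applied
separately on $\{\nu\le t_1\}$ and on $\{\nu>t_1\}$, and the other properties are
immediate. In general, $\rho$ is neither convex, nor concave, nor translation invariant.

Take $u_1(y)=y^3$, and let $\beta$ be a Brownian motion stopped at $t_1$ or on leaving
$(-1,1)$, whichever comes first. Then $\beta^{1/3}$ is a $\rho$-martingale which is not
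a semimartingale \cite{CJPS}. Thus Theorem \ref{thm_sandwich} covers evaluations whose
martingales solve no BSDE.

\section{Appendix: The Snell envelope and optional sampling on a finite grid}

\begin{proof}[Proof of Lemma \ref{lem_snell}]
We follow \cite{GQY}. The relations $\xi\le V\le\psi$ and $V(T)=\xi(T)$ are immediate,
and they give $V(S)\in L^p(\cf_S)$. Let $S,S'\in\Theta$ and $\tau\in\Theta_S$. On
$\{S=S'\}$, property (iv) gives
\[
\rho_{S,\tau}[\xi(\tau)]=\rho_{S',\tau\vee S'}[\xi(\tau\vee S')]\le V(S').
\]
By symmetry, $V(S)=V(S')$ on this event. So $V$ is admissible.

For $\tau,\tau'\in\Theta_S$, let
$A:=\{\rho_{S,\tau}[\xi(\tau)]\ge\rho_{S,\tau'}[\xi(\tau')]\}$. By (iv), the stopping
time $\tau\one_A+\tau'\one_{A^c}\in\Theta_S$ achieves the maximum of these two
variables. Hence there are $\tau_k\in\Theta_S$ with
$\rho_{S,\tau_k}[\xi(\tau_k)]\uparrow V(S)$. For $\sigma\le S$, properties (v) and
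(iii) give
\[
\rho_{\sigma,S}[V(S)]=\lim_k\rho_{\sigma,\tau_k}[\xi(\tau_k)]\le V(\sigma).\qedhere
\]
\end{proof}

In the last lemma, we do not assume that $Z_i=Z_j$ on $\{\theta_i=\theta_j\}$.

\begin{lemma}\label{lem_os}
Let $\rho$ be an evaluation, $\phi$ an admissible family, and
$\pi=(\theta_0,\dots,\theta_n)$ a grid. Let $Z_i\in L^p(\cf_{\theta_i})$ satisfy
$Z_n\ge\phi(T)$ and, for $i<n$,
\[
\rho_{\theta_i,\theta_{i+1}}[Z_{i+1}]\le Z_i,\qquad
\phi(\theta_i)\le Z_i\ \text{ on }\{\theta_i<T\}.
\]
If $\sigma\le\tau$ and $\pi$ carries $\tau$, then
$\rho_{\sigma,\tau}[\phi(\tau)]\le Z_i$ on $\{\sigma=\theta_i\}$, for each $i$.
\end{lemma}

\begin{proof}
Set $J_i:=\rho_{\theta_i,\tau\vee\theta_i}[\phi(\tau\vee\theta_i)]$. By (iv),
$J_i=\rho_{\sigma,\tau}[\phi(\tau)]$ on $\{\sigma=\theta_i\}$. We show that
$J_i\le Z_i$ by backward induction. First, $J_n=\phi(T)\le Z_n$. Suppose that
$J_{i+1}\le Z_{i+1}$, and let
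$A:=\{\tau\le\theta_i<\theta_{i+1}\}\in\cf_{\theta_i}$.

On $A$, we have $\tau\vee\theta_i=\theta_i<T$, so $J_i=\phi(\theta_i)\le Z_i$. On $A^c$,
either $\theta_i=\theta_{i+1}$ or $\tau>\theta_i$. In the latter case
$\tau\ge\theta_{i+1}$, because $\pi$ carries $\tau$. Hence
$\tau\vee\theta_i=\tau\vee\theta_{i+1}$ on $A^c$. By (iv), (iii) and (ii),
\[
J_i=\rho_{\theta_i,\theta_{i+1}}[J_{i+1}]
\le\rho_{\theta_i,\theta_{i+1}}[Z_{i+1}]\le Z_i\quad\text{on }A^c.\qedhere
\]
\end{proof}

\end{document}
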